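# A Short Proof of Convergence for the Mis-classification Cost Problem with Finite Feature Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by infection prevention in hospitals, Sanabria and Yao showed that minimizing an asymmetric mis-classification cost on data is consistent, at an exponential rate, when the features take finitely many values. We give a short, self-contained proof. It uses an exponential moment estimate for one classifier and one chain of inequalities. When the class counts are fixed, as the original derivation implicitly assumes, we obtain the original training bounds with exponents at least twice as large.

Two points in the original statement need repair. For i.i.d. labels the exponents must be modified, and the out-of-sample assertion holds only on an event where training has succeeded. We prove the repaired statements and give counterexamples to the unrepaired ones.

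**Keywords:** Cost Sensitive Learning, Empirical Risk Minimization, Exponential Bounds, Rate of Convergence.

## 1 Introduction

A missed hospital infection can cost far more than an unnecessary preventive measure. Sanabria and Yao 2019 (henceforth SY) therefore select patients for prevention by minimizing a weighted count of the two kinds of error. Their Theorem 1 concerns features with $k$ possible values. It asserts that the training cost, the true cost and the test cost of the selected scheme all converge to the optimum, with explicit exponential rates.

Their proof has several stages. Two separate reductions lead to a uniform deviation, which is split by class. Each part is converted, by sorting the feature values, into the deviation of an empirical distribution function. The relevant orderings are counted, and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality is applied with the sharp constant of Massart 1990. A truncation argument and the central limit theorem then handle the test cost.

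### 1.1 Existing Arguments

The simplest argument we know for results of this kind combines the inequality of Hoeffding 1963 with a two-sided union bound over a finite family. See Chapter 8 of Devroye et al. 1996, and Theorem 6 of Hanneke and Moran 2026 for a recent instance. Kleywegt et al. 2002 give a related analysis in stochastic optimization.

Applied directly, that argument does not reach the rates of SY. If a missed infection has the larger cost $K_1$, it gives the exponent $2n\epsilon^2/K_1^2$. SY state $n\epsilon^2/(2K_1^2\pi)$, where the infection rate $\pi$ is small. The factor $\pi$ can be recovered by working class by class, with the multinomial bound of Weissman et al. 2003 in place of the sorting and DKW steps. The other stages then remain. Bounds that account for a rare class are also known for VC-type families, through empirical process inequalities (Aghbalou et al. 2023).

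### 1.2 Paper Outline and Contributions

Section 2 sets up the problem. Section 3 contains the proof, and then recovers the constants of SY. Like the class-by-class route, the proof avoids sorting and DKW. It also removes the two-sided supremum, the split by class, the truncation and the central limit theorem. A single chain of inequalities replaces the two reductions, and no concentration inequality is quoted.

The ingredients are classical, and the contribution is their economical arrangement. The moment estimates are those of Hoeffding 1963, Maurer 2003 and Bernstein (see Boucheron et al. 2013, Chapter 2, which also contains our use of Jensen's inequality). That uniform control is needed on only one side goes back to Vapnik and Chervonenkis (see Vapnik 1998). The downward bias of the optimal training cost appears in Mak et al. 1999.

We do not prove the literal wording of SY's theorem, because parts of it are false. Section 4 gives counterexamples that account for each change.

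## 2 The Mis-classification Problem

A patient has features $X$, taking $k$ possible values, and infection status $Y\in\{0,1\}$, with $\pi:=\mathsf P(Y=1)\in(0,1)$. A false alarm costs $K_0>0$ and a missed infection costs $K_1>0$.

A scheme consists of a model $p$ and a threshold $\rho$. It affects the cost only through the map $\phi(x)=\mathbf 1\{p(x)\ge\rho\}$, so we identify it with that map. Any nonempty family of schemes thus has $M\le 2^k$ distinct members. Define

$$
\mathcal C(\phi):=\mathsf E\big[K_Y\mathbf 1\{\phi(X)\ne Y\}\big],\qquad
\hat{\mathcal C}_n(\phi):=\frac1n\sum_{i=1}^nK_{y_i}\mathbf 1\{\phi(x_i)\ne y_i\}.
$$

Let $\phi^*$ and $\phi_n^*$ minimize these two costs over the family, with ties for $\phi_n^*$ broken by any rule based on the training data. Write $\mathcal C^*:=\mathcal C(\phi^*)$ and $R_n:=\mathcal C(\phi_n^*)-\mathcal C^*\ge0$. We use the constants

$$
\begin{aligned}
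\sigma^2&:=K_0^2(1-\pi)+K_1^2\pi, & v&:=\max\{K_0^2(1-\pi),\,K_1^2\pi\},\\
K&:=\max\{K_0,K_1\}, & \bar K&:=\min\{K_0(1-\pi),\,K_1\pi\}.
\end{aligned}
$$

They satisfy $\sigma^2\le2v$ and $K\bar K\le v$.

SY describe the data as i.i.d., but derive their bounds by equating $\pi$ with the observed fraction $n_1/n$ of infected patients. These are different sampling models, and we treat both.

- **(F) Fixed counts.** Exactly $n\pi$ of the labels equal 1, so $n$ ranges over values for which this is an integer. The labels are nonrandom, and the $x_i$ are independent, with the law of $X$ given $Y=y_i$.
- **(I) I.i.d. data.** The pairs $(x_i,y_i)$ are independent copies of $(X,Y)$.

Model (F) is what results from conditioning an i.i.d. sample on its labels and reading $\pi$ as $n_1/n$ throughout. In both models $\mathsf E\hat{\mathcal C}_n(\phi)=\mathcal C(\phi)$.

Let $\hat{\mathcal C}'_N$ denote the average cost on a test set of size $N$. The test set is independent of the training data and may follow either model.

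The rates in parts (i), (ii) and (iii) of SY's theorem are their equations (33), (31) and (39):

$$
\mathsf P\big(|\hat{\mathcal C}_n(\phi_n^*)-\mathcal C^*|>\epsilon\big)\le2^{k+2}e^{-n\epsilon^2/(2v)},\tag{1}
$$

$$
\mathsf P(R_n>\epsilon)\le2^{k+2}e^{-n\epsilon^2/(8v)},\tag{2}
$$

$$
\mathsf P\big(|\hat{\mathcal C}'_N(\phi_n^*)-\mathcal C^*|>\epsilon\big)\le\mathsf P(|Z|>z),\qquad z:=\frac{\epsilon\sqrt N}{2\sigma},\tag{3}
$$

where $Z$ is standard normal. The last is asserted under their condition (42), which is meant to ensure $\mathsf ER_n\le\epsilon/2$:

$$
n\ge\frac{128v}{\epsilon^2}\ln\Lambda,\qquad\Lambda:=\frac{2^{k+3}\bar K}{\epsilon}.\tag{4}
$$

## 3 Convergence and Rate of Convergence

For $\epsilon>0$, put

$$
r(\epsilon):=\frac{2\epsilon^2}{\sigma^2}\quad\text{under (F)},\qquad
r(\epsilon):=\frac{\epsilon^2}{2\sigma^2+K\epsilon}\quad\text{under (I)}.
$$

Let $r'$ be the corresponding function for the test data. The two models need separate arguments only in the first step.

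### 3.1 A Fixed Scheme

Fix $\phi$ and $t>0$, and write $D_n(\phi):=\hat{\mathcal C}_n(\phi)-\mathcal C(\phi)$.

Consider (F) first. If $B$ is Bernoulli with mean $q$, then $g(u):=\ln\mathsf Ee^{u(B-q)}$ satisfies $g(0)=g'(0)=0$ and $g''(u)=w(1-w)\le1/4$, where $w=qe^u/(1-q+qe^u)$. Hence $g(u)\le u^2/8$. The cost of patient $i$ is $K_{y_i}$ times a Bernoulli variable, and $\sum_iK_{y_i}^2=n\sigma^2$. By independence,

$$
\mathsf Ee^{\pm tnD_n(\phi)}\le e^{nt^2\sigma^2/8}.\tag{5}
$$

Under (I), the cost $\ell$ of one patient satisfies $0\le\ell\le K$ and $\mathsf E\ell^2\le\sigma^2$. We have $e^{-t\ell}\le1-t\ell+t^2\ell^2/2$. For $tK<2$, using $j!\ge2^{j-1}$ in the exponential series gives $e^{t\ell}\le1+t\ell+t^2\ell^2/(2-tK)$. Take expectations, apply $1+x\le e^x$, and multiply over the patients:

$$
\mathsf Ee^{-tnD_n(\phi)}\le e^{nt^2\sigma^2/2}\quad(t>0),\qquad
\mathsf Ee^{tnD_n(\phi)}\le e^{nt^2\sigma^2/(2-tK)}\quad(0<tK<2).\tag{6}
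$$

Now take $t=2r(\epsilon)/\epsilon$. Under (F), $t\sigma^2=4\epsilon$. Under (I), $t\sigma^2\le\epsilon$ and $2-tK=2t\sigma^2/\epsilon>0$. Each right side in (5) and (6) is then at most $e^{nt\epsilon/2}$, so Markov's inequality gives, for either sign,

$$
\mathsf P\big(\pm D_n(\phi)>\epsilon\big)\le e^{-nt\epsilon/2}=e^{-nr(\epsilon)}.\tag{7}
$$

### 3.2 The Trained Scheme

By (7), outside an event of probability at most $(M+1)e^{-nr(\epsilon)}$, we have $D_n(\phi)\ge-\epsilon$ for every $\phi$, and also $D_n(\phi^*)\le\epsilon$. In that case

$$
\boxed{\ \mathcal C^*-\epsilon\ \le\ \mathcal C(\phi_n^*)-\epsilon\ \le\ \hat{\mathcal C}_n(\phi_n^*)\ \le\ \hat{\mathcal C}_n(\phi^*)\ \le\ \mathcal C^*+\epsilon.\ }\tag{8}
$$

This chain gives both $|\hat{\mathcal C}_n(\phi_n^*)-\mathcal C^*|\le\epsilon$ and $R_n\le2\epsilon$. The exceptional probabilities are summable in $n$, so both errors tend to zero a.s. by the Borel–Cantelli lemma. Since $R_n$ ranges over a fixed finite set, $R_n=0$ for all $n\ge\nu$, where $\nu$ is an a.s. finite random index.

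Next, $\mathsf E\hat{\mathcal C}_n(\phi_n^*)\le\mathsf E\hat{\mathcal C}_n(\phi^*)=\mathcal C^*$, so $\mathsf ER_n\le\mathsf E[-D_n(\phi_n^*)]$. By Jensen's inequality and (5) or (6), for every $t>0$,

$$
e^{tn\mathsf ER_n}\le\mathsf Ee^{-tnD_n(\phi_n^*)}\le\sum_\phi\mathsf Ee^{-tnD_n(\phi)}\le Me^{nt^2\sigma^2/2}.
$$

Taking logarithms and optimizing over $t$ gives $\mathsf ER_n\le\sigma\sqrt{2\ln M/n}$.

### 3.3 The Test Cost

Apply (7) and the Borel–Cantelli lemma to the test data. Almost surely, $\hat{\mathcal C}'_N(\phi)\to\mathcal C(\phi)$ for all $M$ schemes. Hence the first term on the right of

$$
|\hat{\mathcal C}'_N(\phi_n^*)-\mathcal C^*|\le|\hat{\mathcal C}'_N(\phi_n^*)-\mathcal C(\phi_n^*)|+R_n
$$

tends to zero a.s. as $N\to\infty$, uniformly in $n$. Given the training data, $\phi_n^*$ is a fixed scheme. By (7), that term exceeds $\epsilon/2$ with conditional probability at most $2e^{-Nr'(\epsilon/2)}$.

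Finally, all costs lie in $[0,K]$, so each almost sure limit is also an $L_p$ limit by bounded convergence. We have proved the following theorem.

**Theorem 1.** *Suppose $X$ takes $k$ values, and consider any nonempty family of schemes, with $M\le2^k$ distinct members. Let the training data and the independent test data each follow (F) or (I). For every $\epsilon>0$:*

*(i) $\hat{\mathcal C}_n(\phi_n^*)\to\mathcal C^*$ a.s., and*
$$
\mathsf P\big(|\hat{\mathcal C}_n(\phi_n^*)-\mathcal C^*|>\epsilon\big)\le(M+1)e^{-nr(\epsilon)}.
$$

*(ii) $\mathcal C(\phi_n^*)\to\mathcal C^*$ a.s., with equality from an a.s. finite random index $\nu$ onward. Moreover,*
$$
\mathsf P(R_n>\epsilon)\le(M+1)e^{-nr(\epsilon/2)},\qquad\mathsf ER_n\le\sigma\sqrt{2\ln M/n}.
$$

*(iii) For every $n$, $\hat{\mathcal C}'_N(\phi_n^*)\to\mathcal C(\phi_n^*)$ a.s. as $N\to\infty$, and this limit is $\mathcal C^*$ when $n\ge\nu$. Also $\hat{\mathcal C}'_N(\phi_n^*)\to\mathcal C^*$ a.s. as $n,N\to\infty$ jointly. On the event $\{R_n\le\epsilon/2\}$,*
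$$
\mathsf P\big(|\hat{\mathcal C}'_N(\phi_n^*)-\mathcal C^*|>\epsilon\ \big|\ \text{training data}\big)\le2e^{-Nr'(\epsilon/2)}.\tag{9}
$$

*(iv) Each of these convergences also holds in $L_p$, for $1\le p<\infty$.*

### 3.4 Comparison with the Original Constants

It remains to express these bounds in the form (1)–(4).

*Training bounds.* Under (F), $r(\epsilon)\ge\epsilon^2/v$ and $r(\epsilon/2)\ge\epsilon^2/(4v)$, while $M+1\le2^{k+1}$. Under (I), set $s=\sigma^2+K\epsilon/2$. Then $r(\epsilon)=\epsilon^2/(2s)$ and $r(\epsilon/2)\ge\epsilon^2/(8s)$.

*Training size.* Assume (4) and $\epsilon\le8\bar K$, so that $\Lambda\ge2^k\ge M$. Part (ii) gives

$$
\mathsf ER_n\le\sqrt{4v\ln\Lambda/n}\le\epsilon/\sqrt{32}.
$$

In both models $r(\epsilon/4)\ge\epsilon^2/(32\sigma^2+4K\epsilon)\ge\epsilon^2/(96v)$. Part (ii) therefore also gives

$$
\mathsf P(R_n>\epsilon/2)\le(M+1)/\Lambda\le\epsilon/(4\bar K).
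$$

*Test bound.* For test data following (F), the right side of (9) is $2e^{-2z^2}$. Let $f$ be the standard normal density. From $(z+u)^2\le\frac32z^2+3u^2$ we get $f(z+u)\ge e^{-3z^2/4}f(\sqrt3\,u)$. Integrating over $u>0$ and using $e^{5/4}>2\sqrt3$,

$$
\mathsf P(|Z|>z)\ge e^{-3z^2/4}/\sqrt3\ge2e^{-2z^2}\qquad(z\ge1).
$$

These computations give the following.

**Corollary 2.** *In the setting of Theorem 1:*

*(a) Under (F), the bounds (1) and (2) hold for all $\epsilon>0$, even with their exponents doubled and their prefactors halved. Under (I), they hold with $v$ replaced by $\sigma^2+K\epsilon/2$.*

*(b) Under either model, if $\epsilon\le8\bar K$ and $n$ satisfies (4), then $\mathsf ER_n\le\epsilon/2$, and $\{R_n\le\epsilon/2\}$ has probability at least $1-\epsilon/(4\bar K)$.*

*(c) If the test data follow (F) and $z\ge1$, then on $\{R_n\le\epsilon/2\}$ the Gaussian bound (3) holds conditionally on the training data, as a finite-sample inequality.*

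The restrictions in (b) and (c) are mild. The cost $\bar K$ is achieved by treating everybody or nobody, so useful tolerances lie below it. For $z<1$, the right side of (3) exceeds $0.31$.

## 4 Numerical Counterexamples

### 4.1 A Fixed Training Size

Let $X$ be uniform on $\{1,2\}$ and independent of $Y$. Take $\pi=1/2$, $K_0=1$ and $K_1=101$, and allow all four schemes. Treating everybody is optimal, with $\mathcal C^*=\bar K=1/2$. Treating exactly one feature value costs $25.5$.

Fix any even $n$, under either model. With positive probability, both classes appear, all infected patients have $X=1$, and all others have $X=2$. The only scheme with zero training cost is then $\mathbf 1\{x=1\}$, and its test cost converges to $25.5$. So the test cost does not converge to $\mathcal C^*$ a.s., however large this fixed $n$ is. For $\epsilon<25$, the left side of (3) stays bounded away from zero as $N\to\infty$, while the right side vanishes. This explains the random index $\nu$ and the conditioning in part (iii).

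Some upper limit on $\epsilon$ is needed in Corollary 2(b). For $\epsilon=16$ we have $\Lambda=1$, so every $n$ satisfies (4). Under (F) with $n=2$, the two patients have different features with probability $1/2$. Hence $\mathsf ER_2\ge12.5>\epsilon/2$.

Some lower limit on $z$ is needed in Corollary 2(c). Restrict the family to the single scheme $\mathbf 1\{x=1\}$, and take $N=2$ under (F). The test cost lies in $\{0,\,0.5,\,50.5,\,51\}$, while $\mathcal C^*=25.5$. For $0<\epsilon<25$, the left side of (3) equals 1 and the right side is smaller.

### 4.2 Random Class Counts

Under (I), take $k=1$, $K_0=1$, $K_1=100$ and $\pi=10^{-4}$, and allow both schemes. Then $v=1$ and $\sigma^2<2$. Treating nobody is optimal, with $\mathcal C^*=0.01$, and treating everybody costs $0.9999$.

Let $n=100m$. Since $\binom nm\ge100^m$, exactly $m$ patients are infected with probability at least

$$
100^m\,10^{-4m}\,(0.9999)^n\ge e^{-0.047n}.
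$$

On this event, the training cost is $1$ for treating nobody and $0.99$ for treating everybody. Thus $\hat{\mathcal C}_n(\phi_n^*)-\mathcal C^*=0.98$ and $R_n=0.9899$. For $\epsilon=0.9$, the right sides of (1) and (2) are at most $8e^{-0.1n}$, so both bounds fail for large $n$.

The same event in an i.i.d. test set gives $\hat{\mathcal C}'_N(\phi^*)-\mathcal C^*=0.99$. The right side of (3) is at most $2e^{-z^2/2}\le2e^{-0.05N}$. So under (I), the bound (3) fails even for the optimal scheme.

## 5 Concluding Remarks

For features with finite support, the convergence theorem follows from the moment estimates for one scheme and the chain (8). Some estimate of the first kind is unavoidable. For a family with one scheme that errs only on infected patients, (1) is itself an exponential tail bound for the binomial distribution.

As in SY, the results concern an exact minimizer of the training cost. If an algorithm returns a scheme within $\eta$ of that minimum, the same chain bounds the two errors by $\epsilon+\eta$ and $2\epsilon+\eta$, with the same probability. We have not addressed how small $\eta$ is for the two-step algorithm of SY.
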